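# Robust Least Squares in Few Refits for Every Sub-Gaussian Design

Claude

*Autonomous unpublished manuscript*

## Abstract

Regression diagnostics make least squares robust by fitting, reweighting the rows and fitting again. Each refit costs a pass over the data. The best known methods of this kind with dimension-free error use a number of passes that is polylogarithmic in the dimension $p$.

We show that $O(\log\log p)$ passes suffice for every sub-Gaussian or log-concave design. The law of the design is unknown, a constant fraction of the rows is corrupted arbitrarily, and the error bound contains no factor depending on $p$. The method rests on a fourth-power analogue of leverage. We also show that this number of passes is optimal among procedures based on sample averages. The lower bound holds even for a Gaussian design, noiseless responses and corruptions that only add independent noise to the covariates.

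## 1 Introduction

A common way to protect least squares from bad rows is to fit, score the rows, downweight the suspicious ones and refit. McWilliams, Krummenacher, Lučić and Buhmann [12] brought this approach to large scale regression with corrupted covariates. Their estimator refits once, on rows sampled with probability inversely proportional to Cook's distance. When a fraction $\pi$ of the rows is corrupted, their error bound has a bias term of order $\pi\sqrt p\,\|\beta\|$, whatever the size of the corruptions.

This bound is uninformative once $\pi$ exceeds $1/\sqrt p$. The obstacle is *masking*: a group of corrupted rows can move the fit while each member looks ordinary. Removing one such group may expose another, so one expects to refit several times. With large data the number of refits is a main cost, and it is natural to ask how many are needed.

The answer is $\Theta(\log\log p)$. The harder direction is to achieve this for all sub-Gaussian designs, the class considered in [12], since their quadratic forms need not concentrate around their means. A second difficulty is to prevent errors from accumulating across refits.

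**Outline and Contributions.** §2 states the model. §3 defines refitting procedures and introduces *quartic leverage*, and §4 reviews earlier filtering algorithms. Our algorithm is given in §5. §6 contains the lower bound (Theorem 1), the upper bound (Theorem 2) and the breakdown point after $T$ passes (Corollary 3). All proofs are in the Supplementary Information.

## 2 Statistical model

A clean row $(x,y)\in\mathbb R^p\times\mathbb R$ has law $P_0$, where
$$y=x^\top\beta+\epsilon,\qquad \|\beta\|\le R,\qquad \mathbb E\epsilon^2\le\sigma^2,$$
and $\epsilon$ is independent of $x$. We observe $n$ independent rows $(z_i,y_i)$ with law $P$. In the *corrupted observation model* of [12],
$$z=x+u\xi, \tag{1}$$
where $u\sim\mathrm{Bernoulli}(\pi)$, the vector $\xi$ is centred and sub-Gaussian, and $x,\epsilon,u,\xi$ are independent. The lower bound is proved in this model. The upper bound needs only
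$$d_{\rm TV}(P,P_0)\le\pi . \tag{2}$$

**Definition 1 (Regular design).** A centred vector $x$ with covariance $\Sigma$ is *regular* with parameters $0<\lambda\le\lambda'\le1$ if $\lambda I\preceq\Sigma\preceq\lambda'I$, if $\mathbb E\langle v,x\rangle^4\le1$ for all unit $v$, and if one of the following holds.

- **(a)** $\mathbb P(\|\Pi x\|^2>r)\le e^{-\sqrt r}$ for every $r$ and every orthogonal projection $\Pi$ of rank $r$.
- **(b)** $\operatorname{Var}(x^\top Mx)\le\|M\|_F^2$ for every symmetric $M$.

After rescaling, every sub-Gaussian design and every log-concave design satisfies (a); see SI.5. Condition (b) covers Gaussian designs and linear images of independent coordinates with bounded fourth moments. The algorithm knows $\lambda,\lambda',\sigma,R$ and which case applies. It knows nothing else about the laws.

The error is expressed through
$$\omega(t)=\sup\{\mathbb E f\langle v,x\rangle^2:\ \|v\|=1,\ 0\le f\le1,\ \mathbb Ef\le t\},\qquad \delta=\lambda'-\lambda+\omega(4\pi)+\pi .$$
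Always $\omega(t)\le\min(1,\sqrt t)$, so $\delta\le3$. Integrating the tails gives $\omega(t)=O(t\log(e/t))$ for sub-Gaussian designs and $O(t\log^2(e/t))$ for log-concave ones.

Throughout, $c$ and $C$ denote positive absolute constants. The $i$th largest eigenvalue of $A$ is $\mu_i(A)$, taken to be zero when $i$ exceeds the dimension.

## 3 Diagnostics and refitting

### 3.1 Refitting procedures

Weighted least squares fits, gradients and moment matrices are all computed from averages over the rows. We allow arbitrary bounded averages, at finite precision.

**Definition 2 (Procedure).** A $(T,N,\tau)$-*procedure* runs for $T$ rounds. In each round it chooses functions $q:\mathbb R^{p+1}\to[-1,1]$, using earlier answers and its own randomness, with at most $N$ functions in total. For each one it receives $\frac1n\sum_iq(z_i,y_i)$, rounded to a grid of spacing $\tau\le1$ with an independent uniform offset.

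We work in the large sample regime
$$n\ge(100N/\tau)^2 . \tag{3}$$
This is a sample version of the statistical query model [9], and our results hold in that model too. Influence weighted subsampling has the form of a two-round procedure once its entries and weights are capped and the subsample is replaced by its expectation. The definition excludes algorithms that store raw rows and process them offline.

### 3.2 Quartic leverage

The hat matrix $L$ is a projection, so the leverage of row $i$ equals $\sum_jL_{ij}^2$. For whitened data this is proportional to $\sum_j\langle z_i,z_j\rangle^2$. We replace the square by a fourth power and call
$$h(z)=\mathbb E_{z'}\langle z,z'\rangle^4$$
the *quartic leverage* of $z$. Here $z'$ ranges over the observed rows of moderate norm.

A clean row has $h(z)\lesssim p^2$, however the other rows were corrupted. On the other hand, the average of $h$ is the squared Frobenius norm of the fourth moment operator. After the rows with large $h$ are deleted, that operator has about $K^2$ eigenvalues above $p/K$ at most. All quadratic forms of high rank are then governed by few features, and a single filter can test all of them.

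## 4 Filtering algorithms

The breakdown point of classical bounded influence estimators tends to zero with $p$ [11]. Peña and Yohai [14] proposed using eigenvectors of an influence matrix against masking.

Polynomial time guarantees in high dimension began with [3, 10]. The recursion of Lai, Rao and Vempala [10] halves the dimension at each step, so it has $\log p$ levels and loses a factor $\sqrt{\log p}$. The filter of [3] has dimension-free error but can need order $p$ iterations. Dong, Hopkins and Li [6] reduced this to $O(\log^2p)$, and [4] gives streaming filters with polylogarithmically many iterations. Pensia, Jog and Loh [15] showed that filtering the covariates and then clipping the residuals gives robust regression. Our final stage follows their scheme.

We borrow recursion on leading eigenspaces from [10], the fourth moment operator from [3], and enumeration over a small eigenspace from [1]. Our lower bound uses the Hermite method of [5], which treats a single hidden subspace, and the random rounding of [8]. Dagan and Feldman [2] used moment matching to show that one round is insufficient for large margin classification. Our construction nests many hidden subspaces so that only one is exposed per round.

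## 5 Quartic leverage filtering

For weights $w:\mathbb R^p\to[0,1]$ write $A(w)=\mathbb E_P[w(z)zz^\top]$. We identify a set with its indicator. Every average below is of a function bounded by a power of $p$, times the clipping level in the last step. With $\tau=p^{-C}$, each moment matrix or scalar $A$ therefore has a computable estimate with
$$A\preceq\hat A\preceq A+p^{-10}I .$$

Algorithm 1 screens one subspace $V$. Let $z_V$ be the projection of $z$ on $V$, let $Y=z_Vz_V^\top$, and let $Q(S)=\mathbb E_P[1_S\,Y\otimes Y]$. This operator acts on symmetric matrices with the Frobenius inner product.

> **Algorithm 1: Screen$(V,k)$**, for $\dim V\le k$.
>
> Set $\eta=k^{-1/100}$, $r=\lceil k^{7/8}\rceil$ and $\Lambda=r\eta^2/9$.
>
> 1. Let $S_0=\{\|z_V\|^2\le k/\eta\}$. Compute $\hat Q(S_0)$.
> 2. Let $S_1=S_0\cap\{\langle Y,\hat Q(S_0)Y\rangle\le2k^2/\eta^3\}$. Compute $\hat Q(S_1)$.
> 3. Let $\mathcal P$ project on the eigenvectors of $\hat Q(S_1)$ with eigenvalue above $\Lambda$.
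> 4. *Case (a).* Take a maximal family $\mathcal R$ of rank $r$ projections in $V$ whose images under $\mathcal P$ are $\eta/k$-separated. Return $S=S_1\cap\{\|\Pi z\|^2\le r\text{ for all }\Pi\in\mathcal R\}$.
>
>    *Case (b).* Let $\mathcal K=\{M:M\preceq\lambda'I\}$. Return $S=S_1\cap\{\operatorname{dist}_F(\mathcal PY,\mathcal K)\le2\sqrt\Lambda\}$.

These two rounds reduce the number of suspicious directions from $k$ to $k^{7/8}$. A plain recursion would add an error at each of its $\log\log p$ levels. Algorithm 2 instead screens all levels at once and repeats, which makes the accumulated error contract.

Let $r_j=\lceil p^{0.9^j}\rceil$, and let $L=\Theta(\log\log p)$ be the largest $j$ with $p^{0.9^j}\ge(\log p)^{1/4}$. Let $\psi_\rho$ denote clipping to $[-\rho,\rho]$.

> **Algorithm 2: Quartic leverage filtering (QLF-LS)**, with depth $\ell=L$.
>
> 1. Let $U_0=\{\|z\|\le p\}$. For $t=0,\dots,4\ell-1$, let $V_{t,j}$ be spanned by the top $(t+1)r_j$ eigenvectors of $\hat A(U_t)$, or by all of them if there are fewer. Set
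> $$U_{t+1}=U_t\cap\bigcap_{0\le j<\ell}\text{Screen}\big(V_{t,j},(t+1)r_j\big).$$
> 2. Let $U=U_{4\ell}$ and $k=(4\ell+1)r_\ell$. Let $V$ be spanned by the top $k$ eigenvectors of $\hat A(U)$.
> 3. Cut the ball $\{\|z_V\|\le k\}$ into grid cells $C_i$ of diameter at most $1/k$, with representatives $c_i$. Estimate $m_i=P(z\in U,\ z_V\in C_i)$. Choose $w_i\in[0,1]$ to maximize $\sum w_i\hat m_i$ subject to
> $$\textstyle\sum w_i\hat m_ic_ic_i^\top\preceq(\sqrt{\lambda'}+1/k)^2I .$$
> Put $w(z)=w_i$ if $z\in U$ and $z_V\in C_i$, and $w(z)=0$ otherwise.
> 4. Let $\bar z=\mathbb E_Pwz/\mathbb E_Pw$, $R_j=(1-\lambda/4)^jR$ and $\rho_j=16(2\sigma+R_j)/\lambda$. Starting from $b_0=0$, iterate, with estimated averages,
> $$b_{j+1}=b_j+\mathbb E_P\big[w(z)(z-\bar z)\,\psi_{\rho_j}(y-z^\top b_j)\big].$$
>
> **Output:** $\hat\beta=b_J$.

**Computational complexity.** The calls to Screen within one iteration share their two rounds. The total is $12L+2+J$ rounds and $p^{O(1)}$ averages. By (3), a uniform subsample of $p^{O(1)}$ rows suffices. In case (b) the running time is polynomial. In case (a) the family $\mathcal R$ can be superpolynomially large, and we claim no bound on running time.

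## 6 Estimation error

We begin with the limits of any procedure.

**Theorem 1 (Lower bound for $T$ rounds).** *Let $T\ge1$, $m=\lfloor p^{c6^{-T}}\rfloor$ and $1/m\le\pi\le1/2$. Fix any law for $\epsilon$, including $\epsilon=0$. For every $(T,N,\tau)$-procedure satisfying (3) and $N/\tau\le c2^m$, there is an instance of model (1) with Gaussian design, $\frac13I\preceq\Sigma\preceq3I$ and $\|\beta\|=\sqrt2$ on which*
$$\mathbb P\big(\|\hat\beta-\beta\|\ge\|\beta\|/\sqrt2\big)\ge0.48 .$$

**Remark 1 (The factor $\sqrt p$).** At $\pi=1/m$ the error is of order $\pi p^{c6^{-T}}\|\beta\|$. So a fixed number of refits cannot remove the power of $p$ from a bias bound like that of [12], whichever diagnostics are used. For fixed $\pi$ and polynomial $N/\tau$, an error below $\|\beta\|/2$ requires $T\ge\log_6\log p-O(\log\log\log p)$.

Our main result matches this order.

**Theorem 2 (Error of QLF-LS).** *Fix $\lambda$ and $0<\pi\le c\lambda^4$. Let $p\ge p_0(\pi)$ and $J\le p$. Then QLF-LS is a $(C\log\log p+J,\ p^C,\ p^{-C})$-procedure. For every regular design and every $P$ satisfying (2), under (3), with probability at least $0.99$,*
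$$\|\hat\beta-\beta\|\le\frac{C\sigma\sqrt{\pi\delta}}{\lambda^2}+\Big(1-\frac\lambda4\Big)^JR .$$

**Remark 2 (Rates).** For fixed $\lambda$, the first term has the following order.

| Design | Error |
|---|---|
| Isotropic sub-Gaussian | $\sigma\pi\sqrt{\log(1/\pi)}$ |
| Isotropic log-concave | $\sigma\pi\log(1/\pi)$ |
| Any regular design with unknown covariance | $\sigma\sqrt\pi$ |

These are the usual rates of covariate filtering with no limit on the number of iterations. They do not depend on $p$, on $\|\beta\|$ or on the size of the corruptions.

**Breakdown after $T$ rounds.** Consider noiseless instances with designs satisfying Definition 1(a) for $\lambda=1/50$ and $\lambda'=1$. Let $\pi^*_T$ be the supremum of those $\pi\le1/2$ for which some $(T,p^C,p^{-C})$-procedure satisfying (3) has error at most $R/10$ with probability $0.9$ on every such instance.

**Corollary 3.** *Under either (1) or (2), for large $p$ and $C\le T\le c\log\log p$,*
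$$p^{-0.995^T}\le\pi^*_T\le p^{-7^{-T}} .$$
*For $T\ge C\log\log p$ we have $\pi_T^*\ge c$.*

## 7 Conclusions

For sub-Gaussian and log-concave designs, $\Theta(\log\log p)$ refits are necessary and sufficient to overcome masking, and using so few costs only a constant factor in the usual error bounds. The results are asymptotic, and the constants are far from practical. We leave open a polynomial time implementation in case (a), the correct base in Corollary 3, and designs with only a few bounded moments.

---

# Supplementary Information

## SI.1 Rounding

Two numbers $a,a'$ round differently with probability at most $|a-a'|/\tau$. Couple two runs of a procedure by giving them the same randomness and offsets, and feed them values $a(q)$ and $a'(q)$ before rounding. Each offset is independent of its query. Hence
$$\mathbb P(\text{the runs differ})\le\tau^{-1}\sum_i\mathbb E|a(q_i)-a'(q_i)|, \tag{4}$$
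where the $q_i$ are the queries of the second run.

The *population run* is the one fed $\mathbb E_Pq$. Its queries are independent of the sample. By (3) and (4), the actual run differs from it with probability at most $N/(\tau\sqrt n)\le0.01$. From now on we analyse the population run, in which every answer is within $\tau$ of $\mathbb E_Pq$.

## SI.2 Results for quartic leverage filtering

Let $P_g=\min(P,P_0)$, and write $P=P_g+P_b$ and $P_0=P_g+P_l$. Both $P_b$ and $P_l$ have mass at most $\pi\le1/10$. We write $\mathbb E_0$ for expectation under $P_0$, and call $\mathbb E_0(1-w)$ the *loss* of $w$.

**Lemma 4 (One screening).** *Let $C\le k\le p^2$ and $\dim V\le k$. The set $S=\mathrm{Screen}(V,k)$ has loss at most $3\eta$. The compression $A$ of $A(S)$ to $V$ satisfies $\mu_r(A)\le\lambda'+\pi+\eta$.*

**Proof.** By Markov's inequality, $S_0$ has loss at most $\eta$. The fourth moment bound gives $\mathbb E_0\langle x_V,z'_V\rangle^4\le\|z'_V\|^4$ and $\mathbb E_0\|x_V\|^4\le k^2$. Therefore
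$$\mathbb E_0\langle Y,\hat Q(S_0)Y\rangle\le k^2/\eta^2+p^{-10}k^2\le2k^2/\eta^2,$$
and $S_1$ has loss at most $2\eta$.

Since $0\preceq Q(S_1)\preceq\hat Q(S_0)$,
$$\operatorname{tr}Q(S_1)^2\le\operatorname{tr}\big(Q(S_1)\hat Q(S_0)\big)=\mathbb E_P1_{S_1}\langle Y,\hat Q(S_0)Y\rangle\le2k^2/\eta^3 .$$
The rank $d$ of $\mathcal P$ is at most the number of eigenvalues of $Q(S_1)$ above $\Lambda/2$. Thus
$$d\le\frac{8k^2}{\eta^3\Lambda^2}\le648\,k^{0.32}.$$
If $\mathcal PM=0$, then
$$\mathbb E_P1_{S_1}\langle M,Y\rangle^2\le\Lambda\|M\|_F^2 . \tag{5}$$
As $S\subset S_1$, Cauchy–Schwarz gives $\|(I-\mathcal P)A\|_F\le\sqrt\Lambda$.

*Case (a).* The images of rank $r$ projections under $\mathcal P$ lie in a $d$-dimensional ball of radius $\sqrt r$. So $|\mathcal R|\le(1+2k\sqrt r/\eta)^d\le k^{2d}$. The additional loss is at most $k^{2d}e^{-\sqrt r}\le\eta$, because $\sqrt r\ge k^{0.43}$.

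For $\Pi'\in\mathcal R$, the measure $P_g$ contributes at most $\lambda'r$ to $\langle\Pi',A\rangle$, and $P_b$ contributes at most $\pi r$. Given any rank $r$ projection $\Pi$ in $V$, choose $\Pi'\in\mathcal R$ with $\|\mathcal P(\Pi-\Pi')\|_F\le\eta/k$. Using $\|A\|_F\le k/\eta$ and $\|\Pi-\Pi'\|_F\le\sqrt{2r}$,
$$\langle\Pi,A\rangle\le(\lambda'+\pi)r+1+\sqrt{2r\Lambda}\le(\lambda'+\pi+\eta)r .$$
Now let $\Pi$ project on the top $r$ eigenvectors of $A$.

*Case (b).* Let $\Sigma_V=\mathbb E_0Y\in\mathcal K$. Take $M$ with $\mathcal PM=0$ and $\|M\|_F=1$. The triangle inequality in $L^2(1_{S_1}P_g)$, together with (5) and condition (b), gives
$$\sqrt{P_g(S_1)}\,|\langle M,\Sigma_V\rangle|\le\sqrt\Lambda+1 .$$
Since $P_g(S_1)\ge1/2$, we get $\|(I-\mathcal P)\Sigma_V\|_F\le\sqrt2(\sqrt\Lambda+1)$.

Also $\mathbb E_0\|\mathcal P(Y-\Sigma_V)\|_F^2\le d$. So outside an event of $P_0$-probability $\eta$,
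$$\operatorname{dist}_F(\mathcal PY,\mathcal K)\le\sqrt{d/\eta}+\sqrt2(\sqrt\Lambda+1)\le2\sqrt\Lambda .$$
This bounds the loss. The set $\mathcal K$ is convex and contains $0$, so $\operatorname{dist}_F(\mathcal PA,\mathcal K)\le2\sqrt\Lambda$. Hence
$$\sum_i(\mu_i(A)-\lambda')_+^2=\operatorname{dist}_F(A,\mathcal K)^2\le9\Lambda=r\eta^2,$$
and $\mu_r(A)\le\lambda'+\eta$. ∎

Define the normalized excess
$$B(w)=\delta^{-1}\big(A(w)-(\lambda-\omega(4\pi))I\big).$$
Suppose $w$ has loss at most $3\pi$. Then $wP_g\le P_0$ has mass at least $1-4\pi$, so its second moment is at least $(\lambda-\omega(4\pi))I$. Consequently
$$0\preceq\int w\,zz^\top dP_b\preceq\delta B(w). \tag{6}$$

**Lemma 5 (Errors do not accumulate).** *Fix $\pi>0$, and let $p$ be large and $1\le\ell\le L$. After step 2 of Algorithm 2, the set $U$ has loss $o(1)$, and $B(U)\preceq28I$ on $V^\perp$.*

**Proof.** Every call to Screen has $k\ge(\log p)^{1/4}$. The total loss is at most
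$$1/p+12L^2(\log p)^{-1/400}=o(1),$$
and every call has $\eta\le\pi$. By (6), the matrices $B_t=B(U_t)$ are positive semidefinite, and they decrease with $t$. Define $\hat B_t$ from $\hat A(U_t)$ in the same way. Then $B_t\preceq\hat B_t\preceq B_t+\varepsilon I$ with $\varepsilon=p^{-9}$.

Put
$$e_j(t)=\big(\mu_{(t+1)r_j+1}(B_t)-25\big)_+ .$$
Since $r_0=p$, we have $e_0(t)=0$. We claim that for $j<\ell$,
$$e_{j+1}(t+1)\le\min\Big\{e_j(t)+2,\ \frac{e_j(t)+e_{j+1}(t)}2\Big\}+\varepsilon . \tag{7}$$

Let $\alpha_j=25+e_j(t)+\varepsilon$. Then $\hat B_t\preceq\alpha_jI$ on $V_{t,j}^\perp$, and $\alpha_j\le\alpha_{j+1}$. For large $p$ we have $\lceil((t+1)r_j)^{7/8}\rceil\le r_{j+1}$. Lemma 4 therefore gives a subspace $X\subset V_{t,j}$ of dimension at most $r_{j+1}$ such that $B_{t+1}\preceq2I$ on $V_{t,j}\cap X^\perp$.

Take a unit vector $v$ orthogonal to $X+V_{t,j+1}$, a space of dimension at most $(t+2)r_{j+1}$. Write $v=v_1+v_2$ with $v_1\perp V_{t,j}$ and $v_2\in V_{t,j}$. Then $v_2$ is also orthogonal to $X+V_{t,j+1}$. Since $B_{t+1}\succeq0$,
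$$v^\top B_{t+1}v\le\big(\sqrt{\alpha_j}\|v_1\|+\sqrt2\|v_2\|\big)^2\le\alpha_j+2 .$$
If $\|v_2\|^2\ge1/2$, the middle expression is at most $(\sqrt{\alpha_j/2}+\sqrt2)^2\le\alpha_j$, because $\alpha_j\ge25$. Otherwise, as $V_{t,j}$ is invariant under $\hat B_t$,
$$v^\top B_{t+1}v\le v^\top\hat B_tv\le\alpha_j\|v_1\|^2+\alpha_{j+1}\|v_2\|^2\le\tfrac12(\alpha_j+\alpha_{j+1}).$$
The Courant–Fischer theorem now gives (7).

The first bound in (7) yields $e_j(t)\le3j$ for $t\ge j$. Thus $\Phi(t)=\max_{j\le\ell}2^{-j}e_j(t)$ satisfies $\Phi(\ell)\le3/2$. The second bound yields $\Phi(t+1)\le\frac34\Phi(t)+\varepsilon$. Therefore
$$e_\ell(4\ell)\le2^\ell\Big(\tfrac32\big(\tfrac34\big)^{3\ell}+4\varepsilon\Big)\le2,$$
and $\hat B_{4\ell}\preceq(27+\varepsilon)I$ on $V^\perp$. ∎

**Proposition 6 (The final weights).** *Under the same conditions, each of the following has loss at most $3\pi$.*

1. *For $\ell=L$, the weights $w$ of step 3. They satisfy $\int wzz^\top dP_b\preceq29\delta I$.*
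2. *For any $\ell\le L$, the weights $w=1_U1\{\|z_V\|^2\le k/\pi\}$. They satisfy $\int wzz^\top dP_b\preceq p^{2\cdot0.9^\ell}I$.*

**Proof.** A positive semidefinite matrix bounded by $a$ on $V$ and by $a'$ on $V^\perp$ is bounded by $a+a'$. We apply this to $B(w)\preceq B(U)$ and then use (6).

For part 1, we have $(\log p)^{1/4}\le k\le(\log p)^{1/3}$, so there are at most $p$ cells. Replacing $z_V$ by its representative changes the $L^2$ norm of any unit linear form by at most $1/k$. Hence $w_i=P_g(z\in U,z_V\in C_i)/\hat m_i$ is feasible, with $0/0=0$. Its objective value is at least $1-\pi-o(1)$.

The chosen weights thus have $\mathbb E_Pw\ge1-\pi-o(1)$, and their loss is at most $2\pi+o(1)$. On $V$,
$$A(w)\preceq(\sqrt{\lambda'}+2/k)^2I\preceq(\lambda'+\pi)I,$$
so $B(w)\preceq I$ there. Lemma 5 gives $B(w)\preceq29I$.

For part 2, Markov's inequality bounds the loss by $\pi+o(1)$. The second moment under $P_b$ is at most $28\delta+k/\pi+1$. This is at most $p^{2\cdot0.9^\ell}$ for large $p$. ∎

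**Lemma 7 (Refitting).** *Let $w$ be supported on $\{\|z\|\le p\}$, with loss at most $(\lambda/16)^2$ and $\int wzz^\top dP_b\preceq\kappa I$. Suppose that*
$$\gamma:=\sqrt{\pi\kappa}+\sqrt{\pi\omega(\pi)}+2\pi+1/p\le\lambda^2/192 .$$
*Then the iterates of step 4 satisfy $\|b_j-\beta\|\le R_j+192\gamma\sigma/\lambda^2$.*

**Proof.** For $|f|\le1$, Cauchy–Schwarz under $P_b$ and $P_l$ gives
$$\|(\mathbb E_P-\mathbb E_0)wzf\|\le\sqrt{\pi\kappa}+\sqrt{\pi\omega(\pi)} .$$
Since $\mathbb E_0x=0$, we have $\|\mathbb E_0wx\|\le\lambda/16$. Also $\mathbb E_Pw\ge1/2$, so $\|\bar z\|\le\lambda/8+2\gamma\le1$. It follows that
$$\|(\mathbb E_P-\mathbb E_0)\,w(z-\bar z)f\|\le\gamma,\qquad\|\mathbb E_0\,w(x-\bar z)\|\le\gamma, \tag{8}$$
where the second bound is the case $f=1$.

We argue by induction. Let $\Delta=\beta-b_j$ and $\rho=\rho_j$, so that $\|\Delta\|\le R_j+\sigma$. Write
$$\psi_\rho(\epsilon+x^\top\Delta)=\psi_\rho(\epsilon)+\vartheta\,x^\top\Delta,\qquad0\le\vartheta\le1 .$$
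Here $\vartheta=1$ unless $|\epsilon|+|x^\top\Delta|>\rho$. That event has probability at most $(\sigma+\|\Delta\|)^2/\rho^2\le(\lambda/16)^2$.

By (8) and the independence of $\epsilon$ and $x$, the exact update is within $2\gamma\rho$ of $H\Delta$, where $H=\mathbb E_0[w\vartheta(x-\bar z)x^\top]$. Rounding adds at most $\rho/p\le\gamma\rho$. The fourth moment bound gives
$$\|H-\Sigma\|\le\sqrt2\,\lambda/16+\|\bar z\|\le\lambda/2 .$$
Since $\|I-\Sigma\|\le1-\lambda$,
$$\|\beta-b_{j+1}\|\le(1-\lambda/2)\|\Delta\|+\frac{48\gamma}{\lambda}(2\sigma+R_j).$$
Insert the induction hypothesis and use $48\gamma/\lambda\le\lambda/4$. ∎

## SI.3 Results for nested corruptions

Fix $m\ge2$ and $1/m\le\pi\le1/2$. Write $G(\Gamma)$ for the centred Gaussian law with covariance $\Gamma$, and $\delta_0$ for the point mass at zero.

Let $M=(2m+1)^2$. Lemma 11 gives a finitely supported signed measure $\chi$ on $[1,M]$, of total variation at most $3$, with $\int f\,d\chi=f(0)$ for polynomials of degree at most $m$. Let $\bar\chi$ be $|\chi|$ normalized to have mass one.

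**Parameters.** Set $\pi_t=5^{1-t}\pi$, $\theta_\circ=1/(4M)$, $k_T=1$ and $\theta_T=C_1/(\theta_\circ\pi_T^2)$, where $C_1$ is a large absolute constant. For $t=T-1,\dots,0$, set
$$k_t=\big\lceil(128(m+1)M\theta_{t+1}k_{t+1})^2\big\rceil,\qquad\theta_t=2Mk_t\theta_{t+1}. \tag{9}$$
Then $\log(\theta_tk_t)\le5\log(\theta_{t+1}k_{t+1})+C\log m$ and $\log\theta_T\le C(T+\log m)$. Hence $\log k_0\le C6^T\log m$. For the $m$ of Theorem 1 this gives $k_0\le p-1$.

**Clean rows.** Let $e_1$ be the first coordinate vector and $V_0=e_1^\perp$. Draw a uniform flag $V_0\supset V_1\supset\dots\supset V_T$ with $\dim V_t=k_t$ for $t\ge1$, and let $\Pi_t$ be the projections. Let $v$ be a unit vector in $V_T$ with uniform sign.

With independent standard Gaussians $g\in V_0$ and $y_0\in\mathbb R$, put
$$x=(y_0+\langle v,g\rangle)e_1+g,\qquad\beta=e_1-v .$$
Then $x^\top\beta=y_0$, and $\Sigma$ has eigenvalues $1$ and $(3\pm\sqrt5)/2$.

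Let $\nu$ denote the law of $u\xi$. The vector $z-y_0e_1$ is independent of $(y_0,\epsilon)$ and has law
$$P'=G(I+D)*\nu,\qquad D=e_1v^\top+ve_1^\top .$$
After averaging over $(y_0,\epsilon)$, every query becomes a query to $P'$.

**Corruptions.** For $1\le t\le T$ let
$$K_t=\int G(b\theta_t\Pi_t)\,\chi(db),\qquad F_t=\int G\big(b(1+1/k_t)\theta_t\Pi_t\big)\,\bar\chi(db).$$
Define $K_\circ$ and $F_\circ$ in the same way, with scale $\theta_\circ$, projection $e_1e_1^\top$ and dimension $1$. Put $K=K_\circ*K_T$. All moments of $\delta_0-K_t$ up to degree $m$ vanish.

The layers of the corruption are
$$\nu_t=F_\circ*(\pi_tF_t-\pi_{t+1}F_{t+1}*K_t)\quad(t<T),\qquad\nu_T=\pi_TF_\circ*F_T .$$
Every Gaussian component of these measures and of $K$ has covariance at least
$$\Gamma_0:=\theta_\circ e_1e_1^\top+\theta_Tvv^\top\succeq D .$$
Let a superscript $\flat$ mean that $D$ is subtracted from each component's covariance. Define
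$$\nu=(1-\pi)\delta_0+\sum_{t<T}\nu_t^\flat+\big\{\nu_T^\flat-(1-\pi)(K-K^\flat)\big\}. \tag{10}$$

**Lemma 8 (Validity).** *The measure (10) is the law of $u\xi$ for a symmetric sub-Gaussian vector $\xi$.*

**Proof.** The terms after the first have total mass $\pi_1=\pi$, and they are finite combinations of centred Gaussians. It suffices to show that each is nonnegative.

Let $t<T$. Then $\nu_t^\flat$ is the convolution of $G(\Gamma_0-D)$, of $\int G((2b-1)\theta_\circ e_1e_1^\top)\bar\chi(db)$, and of
$$\pi_t\int G(\Gamma_b)\,\bar\chi(db)-\pi_{t+1}\iint G(\Gamma_{b,b'})\,\chi(db)\bar\chi(db'), \tag{11}$$
where
$$\Gamma_b=b(1+1/k_t)\theta_t\Pi_t-\theta_Tvv^\top,$$
$$\Gamma_{b,b'}=b\theta_t\Pi_t+b'(1+1/k_{t+1})\theta_{t+1}\Pi_{t+1}-\theta_Tvv^\top .$$
By (9),
$$b\theta_t\Pi_t\preceq\Gamma_{b,b'}\preceq\Gamma_b\preceq(1+1/k_t)b\theta_t\Pi_t .$$
Comparing densities on $V_t$ gives $G(\Gamma_{b,b'})\le(1+1/k_t)^{k_t/2}G(\Gamma_b)\le\sqrt e\,G(\Gamma_b)$. Since $|\chi|\le3\bar\chi$ and $3\sqrt e<5$, the measure (11) is nonnegative.

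For the last term, work in the plane of $e_1$ and $v$. A component of $K$ has covariance $\operatorname{diag}(b\theta_\circ,b'\theta_T)$. Rescaling this to the identity turns $D$ into $\rho D$, with $\rho\le\pi_T/\sqrt{C_1}\le1/4$.

For $0\le s\le1/4$, the derivative in $s$ of the density of $G(I-sD)$ at $\zeta$ is bounded in absolute value by $C(1+\|\zeta\|^2)e^{-2\|\zeta\|^2/5}$. The density of $G(2I-\rho D)$ is at least $ce^{-2\|\zeta\|^2/7}$. Thus
$$|G(I)-G(I-\rho D)|\le C\rho\,G(2I-\rho D).$$
Integrating over $b,b'$ gives $|K-K^\flat|\le9CC_1^{-1/2}\nu_T^\flat\le\nu_T^\flat$ for large $C_1$. ∎

**Proposition 9 (One layer per round).** *For $1\le t\le T$ there is a signed measure $P'_t$, depending only on $V_1,\dots,V_t$, with the following property. If $|q|\le1$ and $q$ depends on the instance only through $V_1,\dots,V_{t-1}$, then*
$$\mathbb E\Big|\int q\,d(P'-P'_t)\Big|\le C2^{-m}.$$

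**Proof.** Convolving (10) with $G(I+D)$ and regrouping gives
$$\begin{aligned}P'={}&(1-\pi)G(I)+G(I)*F_\circ*\Big\{\pi_1F_1+\sum_{s=1}^{T-1}\pi_{s+1}F_{s+1}*(\delta_0-K_s)\Big\}\\&+(1-\pi)\big(G(I+D)-G(I)\big)*\big\{(\delta_0-K_T)+K_T*(\delta_0-K_\circ)\big\}.\end{aligned}$$
Let $P'_t$ be the first line, with the sum restricted to $s<t$. We bound the two kinds of remaining terms.

*Terms with the factor $\delta_0-K_\circ$.* Every component of $G(I+D)*K_T$ and of $G(I)*K_T$ has covariance at least $\frac12e_1e_1^\top$. These terms therefore have total variation at most $6\|G(\frac12)*(\delta_0-K_\circ)\|_1$, computed on the line.

Let $h_j$ be the orthonormal Hermite polynomials. In the standardized variable, the density of $G(\frac12+b\theta_\circ)$ relative to $G(\frac12)$ is
$$\sum_{j\ge0}(b\theta_\circ)^j\frac{\sqrt{(2j)!}}{j!}\,h_{2j}.$$
The $j$th coefficient is at most $2^{-j}$, and integration against $\chi$ removes the terms $1\le j\le m$. So the total variation is at most $C2^{-m}$.

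*Terms with a factor $\delta_0-K_s$, where $t\le s\le T$.* Condition on $V_1,\dots,V_{t-1}$, and let $d=\dim V_{t-1}\ge k_{t-1}$. Write points as $(a,\zeta)$, with $a\perp V_{t-1}$ and $\zeta\in V_{t-1}$.

For each $a$, split $q(a,\cdot)=q^{\le}+q^{>}$, where $q^\le$ is its Hermite expansion up to degree $m$. The measure $\delta_0-K_s$ is supported on $V_{t-1}$ and has vanishing moments up to degree $m$. So $q^\le$ contributes nothing.

For $q^>$, expand the terms into Gaussian components. Their coefficients have absolute sum at most $4\sum_s\pi_{s+1}+8\le C$. In each component, the law of $a$ is independent of the remaining flag and of $v$.

Consider first a component other than $G(I+D)$. There $\zeta$ has the law of $g+\zeta'$, where $g$ is standard Gaussian and independent of $(a,\zeta')$. The shift $\zeta'$ is centred Gaussian with covariance at most $2M\theta_t\Pi_t$. This is immediate except for $G(I+D+b\theta_Tvv^\top)$, where we take
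$$\zeta'=\big(a_1+\sqrt{b\theta_T-1}\,g'\big)v,\qquad g'\sim N(0,1).$$
After averaging over the remaining flag and $v$, the law of $\zeta'$ given $a$ is rotation invariant. Minkowski's inequality gives
$$\mathbb E\|\zeta'\|^{m+1}\le\big(2M\theta_tk_t(m+1)\big)^{(m+1)/2}.$$
By Lemma 10(i) and (9), the expected absolute contribution of the component is at most
$$3\Big(\frac{32M\theta_tk_t(m+1)}{\sqrt d}\Big)^{(m+1)/2}\le3\cdot2^{-(m+1)} .$$

Under $G(I+D)$, given $a$, the vector $\zeta$ is a standard Gaussian conditioned on $\langle v,\zeta\rangle=a_1$. Here $a_1\sim N(0,1)$, so $\mathbb Ee^{a_1^2/4}=\sqrt2$. Since $d\ge16(m+1)$, Lemma 10(ii) bounds this contribution by $C2^{-m}$. ∎

## SI.4 Proof of main theorems

**Proof of Theorem 1.** If $m<2$, the condition on $N/\tau$ cannot hold for small $c$. Otherwise use the random instance of SI.3, which belongs to model (1) by Lemma 8.

Consider the run that is fed $\int q\,dP'_t$ in round $t$. By induction, its queries in round $t$ depend on the instance only through $V_1,\dots,V_{t-1}$. By Proposition 9 and (4), it differs from the population run with probability at most $CN2^{-m}/\tau\le0.01$.

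Given the flag, the output of this run is independent of the sign of $v$. The two candidates $e_1\pm v$ are at distance $2$, so its error is at least $1$ with probability at least $1/2$. By SI.1, the actual run has error at least $1$ with probability at least $0.48$. Some fixed instance attains at least this average. ∎

**Proof of Theorem 2.** Proposition 6(1) gives loss at most $3\pi$ and $\kappa=29\delta$. Since $\delta\ge\max(\pi,\omega(\pi))$, we have $\gamma\le C\sqrt{\pi\delta}$ for large $p$. The hypotheses of Lemma 7 hold because $\pi\le c\lambda^4$ and $\delta\le3$. That lemma proves the bound for the population run, and SI.1 transfers it to the sample. ∎

**Proof of Corollary 3.** Divide the covariates in Theorem 1 by $4$, and rescale the response so that $\|\beta\|=R$. The design then satisfies Definition 1(a) with $\lambda=1/50$. For $T\le c\log\log p$, the number $2^m$ exceeds every fixed power of $p$. Hence $\pi_T^*\le1/m\le p^{-7^{-T}}$ once $T\ge C$.

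For the other bound take $J=500$, so that $R_J\le R/10$, and take $\ell=\lfloor(T-501)/12\rfloor\le L$. Run steps 1 and 2 with a fixed nominal corruption level $1/10^7$, and use the weights of Proposition 6(2). Their loss is at most $3/10^7\le(\lambda/16)^2$, and $\kappa=p^{2\cdot0.9^\ell}$.

If the true level is at most $p^{-3\cdot0.9^\ell}$, then Lemma 7 applies with that level and $\gamma=o(1)$. Finally, $3\cdot0.9^\ell\le0.995^T$ for $T\ge C$. The last assertion of the corollary is Theorem 2 with $\sigma=0$. ∎

## SI.5 Supporting inequalities

**Tail bounds for Definition 1(a).** Suppose that $\mathbb Ee^{\langle a,x\rangle}\le e^{\sigma_x^2\|a\|^2/2}$ for all $a$. Then [7, Theorem 2.1] gives, for a rank $r$ projection,
$$\mathbb P\big(\|\Pi x\|^2>\sigma_x^2(r+2\sqrt{rt}+2t)\big)\le e^{-t}.$$
Taking $t=r$ proves (a) when $\sigma_x^2\le1/5$. In that case we also have $\mathbb E\langle v,x\rangle^4\le16\sigma_x^4\le1$.

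For an isotropic log-concave vector $X\in\mathbb R^r$, Paouris [13] proved $\mathbb P(\|X\|\ge C\sqrt r)\le e^{-\sqrt r}$. Projections preserve log-concavity, so (a) holds for log-concave designs with $\Sigma\preceq cI$.

The next lemma adapts the argument of [5].

**Lemma 10 (High degrees in a random direction).** *Let $d\ge7$ and $q:\mathbb R^d\to[-1,1]$. Let $q^>$ be the part of its Hermite expansion above degree $m$. Let $g$ be standard Gaussian and $u$ uniform on the unit sphere. For $\rho\ge0$ and $s\ne0$,*

$$\text{(i)}\qquad\mathbb E_u\big|\mathbb E_g\,q^>(g+\rho u)\big|\le3\,(4\rho/d^{1/4})^{m+1},$$

$$\text{(ii)}\qquad\mathbb E_u\big|\mathbb E_g[q^>(g)\mid\langle u,g\rangle=s]\big|\le2e^{s^2/4}\big((m+1)/d\big)^{(m+1)/4}.$$

**Proof.** Write $q=\sum_j\langle q_j,H_j\rangle$ in normalized Hermite tensors, so that $\sum\|q_j\|^2\le1$. We have $\mathbb Eu_1^{2j}\le(2j-1)!!/d^j\le(j/d)^j$. For any $|\varphi|\le1$, expanding with an independent copy of $u$ gives
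$$\|\mathbb E\varphi(u)u^{\otimes j}\|^2\le\mathbb E|u_1|^j\le(j/d)^{j/2}. \tag{12}$$

(i) Degree $j$ contributes $\rho^j\langle q_j,u^{\otimes j}\rangle/\sqrt{j!}$ to $\mathbb E_gq(g+\rho u)$. By (12) and $j^j\le e^jj!$, its expected absolute value is at most $a^j$, where $a=2\rho/d^{1/4}$. If $a\le1/2$, sum over $j>m$. Otherwise use $|q|\le1$ to obtain the bound $1+\sum_{j\le m}a^j\le3(2a)^{m+1}$.

(ii) Let $\mathcal T f(u)=\mathbb E[f(g)\mid\langle u,g\rangle=s]$. For a polynomial $f$ with no Hermite terms of degree at most $m$,
$$\mathcal Tf(u)=\sum_{j>m}\langle f_j,u^{\otimes j}\rangle h_j(s).$$
Indritz's inequality [16] states that $|h_j(s)|\le e^{s^2/4}$. Apply (12) with $\varphi=\operatorname{sign}\mathcal Tf$, and then Cauchy–Schwarz:
$$\mathbb E|\mathcal Tf|\le e^{s^2/4}\|f\|_2\Big(\mathbb E\frac{|u_1|^{m+1}}{1-|u_1|}\Big)^{1/2}.$$
The beta law of $u_1^2$ gives
$$\mathbb E(1-|u_1|)^{-2}\le4\,\frac{(d-2)(d-4)}{(d-3)(d-5)}\le8 .$$
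So the expectation in parentheses is at most $3((m+1)/d)^{(m+1)/2}$.

It remains to pass from polynomials to $q^>$. Averaged over $u$, the conditional law of $g$ is rotation invariant with squared radius $s^2+\chi^2_{d-1}$. Its density relative to the standard Gaussian is at most $C_de^{s^2/2}/|s|$. Thus $\mathcal T$ is continuous from Gaussian $L^2$ to $L^1$ of the sphere, and the bound extends. ∎

**Lemma 11 (Extrapolation).** *For $M=(2m+1)^2$ there is a signed measure $\chi$ on $m+1$ points of $[1,M]$, of total variation at most $3$, such that $\int f\,d\chi=f(0)$ for every polynomial $f$ of degree at most $m$.*

**Proof.** Interpolate at the extrema of the degree $m$ Chebyshev polynomial of $[1,M]$. The Lagrange weights for evaluation at $0$ alternate in sign. Their absolute values therefore sum to the absolute value of that polynomial at $0$, which is at most
$$\Big(\frac{\sqrt M+1}{\sqrt M-1}\Big)^m=(1+1/m)^m<3 .\qquad∎$$
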